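\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\ac}{\operatorname{ac}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tri}{\operatorname{tri}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Single-Input Laplacian Controllability at the Ramanujan Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well connected an unweighted network of bounded degree can be if one input has to control it. For every $d\ge3$ and every power of two $n\ge16d$, we show that some simple $d$-regular graph on $n$ vertices has algebraic connectivity at least $d-2\sqrt{d-1}$ and is Laplacian controllable from each single vertex. For fixed $d$ this connectivity is asymptotically the largest possible, even if controllability is not required. For every power of two $n\ge128d^2$, we also obtain a simple $d$-regular bipartite Ramanujan graph on $n$ vertices that has no repeated eigenvalue and is controllable from each of more than half of its vertices. The graphs are built by repeatedly interconnecting two copies of a graph. Working modulo powers of two, we reduce controllability to parity conditions and one binary choice per step. An interlacing argument then shows that these requirements are compatible with the Ramanujan bound. The bipartite graphs also admit pretty good state transfer from every vertex.
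\end{abstract}

\end{frontmatter}

\section{Introduction}
A consensus network should use few links per agent, reach agreement quickly, and be controllable by few inputs. The best compromise between the first two demands is known. The rate of agreement is the algebraic connectivity of the graph. For large graphs of maximum degree $d$ it is at most $d-2\sqrt{d-1}+o(1)$~\cite{nilli}, and Ramanujan graphs attain this value~\cite{lps,mss1}. The third demand, studied since~\cite{tanner,rahmani}, appears to pull in the opposite direction. A graph is controllable from one vertex only if all its Laplacian eigenvalues are distinct and no eigenvector vanishes at that vertex. The standard examples are paths~\cite{parlangeli}, whose connectivity tends to zero, and antiregular graphs~\cite{aguilar}, whose degrees are unbounded. The classical Ramanujan graphs are vertex-transitive and have eigenvalues of high multiplicity. If controllability is required for all choices of edge weights, there is a proven trade-off with robustness~\cite{abbas}. For unit weights, it is natural to ask how much connectivity has to be given up.

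Hsu~\cite{hsu17,hsu18} posed the problem of designing single-input controllable graphs under constraints on parameters such as the maximum degree and the diameter. In~\cite{hsu18} he attacked it by interconnecting copies of a controllable graph, either through one vertex of each copy or along a chain. Both schemes create bottlenecks, and the eigenvectors are traced through these bottlenecks. Work on optimal expanders has addressed other questions. Random regular graphs of fixed degree are Ramanujan with positive probability~\cite{hmy} and have universal bulk statistics~\cite{hhw}, and there are recent deterministic constructions~\cite{openai,kpv}. These statements exclude neither a repeated eigenvalue nor a zero entry in an eigenvector. Simple spectrum and controllability are known for adjacency matrices of dense random graphs~\cite{taovu,orourke}. We have not found in the literature a family of bounded-degree expanders that is proved to be controllable from one vertex.

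In this work we keep the idea of interconnecting copies, but allow two copies to be cross-wired along all their edges. We show that, when the order is a power of two, asymptotically no connectivity has to be given up. Let $d\ge3$ and let $n$ be a power of two.
\begin{enumerate}
\item If $n\ge16d$, there is a simple $d$-regular graph of order $n$ with algebraic connectivity at least $d-2\sqrt{d-1}$ that is controllable from every single vertex. It is also controllable by one input connected to any odd number of vertices (Theorem~\ref{thm:regular}).
\item If $n\ge4d$ and two vertices may have degree $d-1$, the same conclusions hold, and controllability survives every reweighting of the edges by odd integers (Theorem~\ref{thm:almost}).
\item If $n\ge128d^2$, there is a simple $d$-regular bipartite Ramanujan graph of order $n$ that is controllable from each of more than $n/2$ vertices (Theorem~\ref{thm:bip}).
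\end{enumerate}
We use the $2$-lifts of Bilu and Linial~\cite{bilu} and the interlacing method of Marcus, Spielman and Srivastava~\cite{mss1,mss4}, as extended to reflections in~\cite{hps}. The use of irreducible characteristic polynomials to prove controllability appears in~\cite{godsil}. We add two ingredients. The first is a $2$-adic analysis which shows that controllability depends on very little of the wiring. The second is a signing lemma that keeps the exact Ramanujan bound while making prescribed closed trails negative and leaving one binary choice free. Signings with prescribed cycle signs have been studied by trace methods in~\cite{suvagiya}.

Section~2 fixes the notation and recalls the facts we need. Section~3 introduces the interconnection, proves the signing lemma, and constructs the three families. Section~4 discusses limitations and open questions.

\section{Preliminaries}
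Graphs are finite, undirected and loopless. Parallel edges are allowed unless the graph is called simple, and two parallel edges form a cycle of length two. A closed trail is a closed walk of positive length without repeated edges. We write $A$, $D$ and $L=D-A$ for the adjacency, degree and Laplacian matrices of a graph $G$. The algebraic connectivity $\ac(G)$ is the second smallest eigenvalue of $L$. The unit vector at a vertex $v$ is $e_v$, the indicator vector of a set $S$ is $\one_S$, and $\one$ is the vector of ones. An integer vector, or a vector over $\Ftwo$, is called \emph{odd} or \emph{even} according to the sum of its entries. We put $\phi_X(x)=\det(xI-X)$. If $\tau(G)$ is the number of spanning trees, the matrix-tree theorem states that $\adj L=\tau(G)\one\one^T$.

Throughout, $d\ge3$, $q=d-1$ and $\rho=2\sqrt q$. A $d$-regular bipartite graph is \emph{Ramanujan} if its adjacency eigenvalues, apart from one copy each of $\pm d$, lie in $[-\rho,\rho]$. We fix an extension $\nu$ of the $2$-adic valuation to the algebraic numbers, with $\nu(2)=1$.

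A \emph{signing} $\sigma$ assigns $\pm1$ to each edge. For an edge set $F$, the product of its signs is $\sigma(F)$, and $\sigma^F$ is obtained from $\sigma$ by reversing the signs on $F$. The $(u,v)$ entry of $A_\sigma$ is the sum of the signs of the edges joining $u$ and $v$.

The controlled consensus system on a graph of order $n$ is
\begin{equation*}
\dot x=-Lx+b\,u(t).
\end{equation*}
A pair $(X,b)$ is controllable if $\det[\,b\ Xb\ \cdots\ X^{n-1}b\,]\ne0$. The graph is \emph{controllable from $v$} if $(L,e_v)$ is controllable. An integer pair is \emph{controllable modulo $2$} if the determinant is odd. Such a pair is controllable, and so is every pair congruent to it modulo $2$. We use the Popov--Belevitch--Hautus test over both $\mathbb{R}$ and $\Ftwo$.

\begin{thm}\label{thm:pbh}
Let $X$ be a symmetric matrix over a field. The pair $(X,b)$ is controllable if and only if $f^Tb\ne0$ for every eigenvector $f$ of $X$ over the algebraic closure. In the real case it suffices to consider real eigenvectors, and controllability implies that all eigenvalues are simple.
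\end{thm}

\section{Main Results}
\subsection{The doubled graph}
Let $\sigma$ be a signing of $G$ and let $R$ be a multiset of vertices. The \emph{doubled graph} $\mathcal D(G,\sigma,R)$ has two vertices $(v,0),(v,1)$, called \emph{twins}, for each vertex $v$. A positive edge $uv$ gives the two edges $(u,i)(v,i)$, and a negative one gives the two edges $(u,i)(v,1-i)$. Each $r\in R$ gives one further edge $(r,0)(r,1)$, called a \emph{rung}. For empty $R$ this is the $2$-lift of~\cite{bilu}.

Let $N$ be the adjacency matrix of the negative edges plus $\sum_{r\in R}e_re_r^T$. The Laplacian of the doubled graph is
\begin{equation}\label{eq:block}
\tilde L=\begin{bmatrix}L+N&-N\\-N&L+N\end{bmatrix}.
\end{equation}
It acts on the vectors $(f,f)$ as $L$, and on the vectors $(f,-f)$ as
\begin{equation}\label{eq:M}
M:=L+2N=D-A_\sigma+2\sum_{r\in R}e_re_r^T .
\end{equation}
Hence $\phi_{\tilde L}=\phi_L\phi_M$, and Theorem~\ref{thm:pbh} gives the following rule.
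\begin{itemize}
\item[$(*)$] If $L$ and $M$ have no common eigenvalue, and $(L,b_0+b_1)$ and $(M,b_0-b_1)$ are controllable, then $(\tilde L,(b_0,b_1))$ is controllable.
\end{itemize}
Expanding the determinant gives $\phi_M\equiv\phi_L-2\operatorname{tr}(\adj(xI-L)N)$ modulo $4$. The off-diagonal terms of the trace occur in equal pairs, so
\begin{equation}\label{eq:mod4}
\phi_M\equiv\phi_L-2\sum_{r\in R}\adj(xI-L)_{rr}\pmod 4 .
\end{equation}

Our first result says that suitable rungs preserve controllability whatever the wiring is.

\begin{thm}\label{thm:double}
If $(L,\sum_{r\in R}e_r)$ and $(L,b_0+b_1)$ are controllable modulo $2$, where $b_0,b_1$ are integer vectors, then $(\tilde L,(b_0,b_1))$ is controllable modulo $2$ for every signing $\sigma$.
\end{thm}
\begin{pf}
Let $(f,g)$ be an eigenvector of $\tilde L$ over the algebraic closure of $\Ftwo$, with eigenvalue $\lambda$, and put $h=f+g$. By~(\ref{eq:block}),
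\begin{equation}\label{eq:eig}
(L-\lambda I)f=Nh=(L-\lambda I)g .
\end{equation}
Thus $(L-\lambda I)h=0$, and
\begin{equation*}
0=h^T(L-\lambda I)f=h^TNh=\sum_{r\in R}h(r)^2=\Big(\sum_{r\in R}h(r)\Big)^2 .
\end{equation*}
The first hypothesis forces $h=0$. So $f=g$ is an eigenvector of $L$, and $f^Tb_0+g^Tb_1=f^T(b_0+b_1)\neq0$ by the second.\qed
\end{pf}

We call a graph \emph{dyadic} if its Laplacian, reduced modulo $2$, is similar to a single nilpotent Jordan block. The one-vertex graph is dyadic. A dyadic graph has an odd number of spanning trees, since $L$ has corank one modulo $2$.

\begin{cor}\label{cor:dyadic}
If $G$ is dyadic, then $(L,b)$ is controllable modulo $2$ for every odd vector $b$. Moreover, $\mathcal D(G,\sigma,R)$ is dyadic whenever $|R|$ is odd.
\end{cor}
\begin{pf}
A nilpotent Jordan block is controlled by every vector outside its image, and the image of $L$ consists of even vectors. This proves the first claim. Modulo $2$, the matrix $\tilde L$ is nilpotent because $\phi_{\tilde L}\equiv\phi_L^2$. It has a controlling vector by Theorem~\ref{thm:double}, so it has one Jordan block.\qed
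\end{pf}

\begin{exmp}
Doubling a path with one rung at an end vertex produces the paths of order $2^k$. Doubling with positive signs and a rung at every vertex produces the $k$-cube, which needs at least $\binom{k}{\lfloor k/2\rfloor}$ inputs. If one rung is omitted in every doubling after the first, the resulting spanning subgraph of the cube is controllable from each vertex.
\end{exmp}

\subsection{Choosing the wiring}
We now use the signs to obtain connectivity. The first lemma is a variant of~\cite[Theorems~3.3 and~3.4]{mss4}; see also~\cite[Section~4]{hps}. We need the additional matrix $\Pi$, so we include the proof, which follows theirs.

\begin{lem}\label{lem:interlace}
Let $X_0$ and $Y$ be real symmetric matrices of orders $n$ and $m$, and let $\Pi$ be a real $n\times m$ matrix. Let $Q=U_1^{\epsilon_1}\cdots U_k^{\epsilon_k}$, where the $U_i$ are orthogonal reflections in hyperplanes of $\mathbb R^m$ and the $\epsilon_i$ are independent fair bits. Put $X=X_0+\Pi QYQ^T\Pi^T$. Then $p_Y:=\mathbb E\,\phi_X$ has only real roots, and for some outcome $\lambda_{\max}(X)$ is at most the largest root of $p_Y$.
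\end{lem}
\begin{pf}
We use induction on $k$, for all $Y$ at once. The case $k=0$ is trivial. Let $Q^\circ$ and $p^\circ$ refer to the first $k-1$ reflections, and let $U_k=I-2uu^T$. The difference $U_kYU_k-Y$ has the form $uw^T+wu^T$, and hence the form $y_1y_1^T-y_0y_0^T$. Put $Y_*=Y-y_0y_0^T$ and $p=p^\circ_{Y_*}$. By the matrix determinant lemma,
\begin{equation*}
p^\circ_{Y_*+ty_iy_i^T}=p-tg_i\qquad(t\in\mathbb R,\ i=0,1),
\end{equation*}
where $g_i$ is either zero or has degree $n-1$ and leading coefficient $\mathbb E\|\Pi Q^\circ y_i\|^2>0$. These polynomials are real-rooted by induction.

If $g_i\ne0$, then $g_i/p$ takes no nonzero real value on the upper half-plane. Being an open map, it takes no real value there. Its behaviour at infinity shows that it maps the upper half-plane into the lower one. So in all cases
\begin{equation*}
\frac{g_i(x)}{p(x)}=\sum_\theta\frac{c_{i\theta}}{x-\theta},\qquad c_{i\theta}\ge0,
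\end{equation*}
where $\theta$ runs over the distinct roots of $p$. It follows that $p_Y=p-(g_0+g_1)/2$ is real-rooted and that its largest root $\xi$ is at least that of $p$.

For $x>\xi$, one of the functions $g_i/p$ is less than $1$ at $x$, and hence at all larger points. Letting $x$ decrease to $\xi$, we see that $p-g_0=p^\circ_Y$ or $p-g_1=p^\circ_{U_kYU_k}$ has no root above $\xi$. The induction hypothesis applied to that polynomial finishes the proof.\qed
\end{pf}

Let $F$ be a possibly empty set of edges at a vertex $c$. We write $G^F$ for the graph obtained by detaching these edges from $c$ and attaching them to a new vertex $c'$.

\begin{lem}\label{lem:sign}
Let $G$ have maximum degree at most $d$, let $F$ be a set of edges at $c$, and let $T_1,\dots,T_k$ be edge-disjoint closed trails of $G^F$. Let $\Delta$ be either $0$ or $e_{r_1}e_{r_1}^T-e_{r_2}e_{r_2}^T$, where $r_1\ne r_2$ have degree at most $d-1$ in $G$. Then there are a signing $\sigma$ and a sign $s$ such that $\sigma(T_i)=\sigma^F(T_i)=-1$ for all $i$ and
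\begin{equation*}
\lambda_{\max}(A_\sigma+s\Delta)\le\rho,\qquad \lambda_{\max}(A_{\sigma^F}+s\Delta)\le\rho .
\end{equation*}
\end{lem}
\begin{pf}
Each $T_i$ contains an even number of edges at $c'$, so $\sigma(T_i)=\sigma^F(T_i)$ always holds. Put $d_{c'}=|F|$, $d_c=d-|F|$, and $d_v=d$ for the other vertices. Let $W$ be the diagonal matrix with entries
\begin{equation*}
\omega_c=\frac{d_c}{\sqrt q},\qquad \omega_v=\sqrt q+\frac{d_v-1}{\sqrt q}\quad(v\ne c).
\end{equation*}
Then $\omega_c+\omega_{c'}=\rho$, and all other entries equal $\rho$. It suffices to find $\sigma$ and $s$, with all $T_i$ negative, for which
\begin{equation*}
X:=A_\sigma(G^F)+s\Delta-W
\end{equation*}
is negative semidefinite. Indeed, restricting its quadratic form to the vectors with $f(c')=f(c)$, and to those with $f(c')=-f(c)$, gives the two required inequalities.

Choose $s$ uniformly, and independently choose $\sigma$ uniformly among the signings that make all $T_i$ negative. This model has the form in Lemma~\ref{lem:interlace}, with $X_0=-W$ and a block diagonal $Y$.
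\begin{itemize}
\item For a trail of length $\ell$, take the signed adjacency matrix of an abstract $\ell$-cycle with one negative edge.
\item For an edge on no trail, take the adjacency matrix of a single edge.
\item If $\Delta\ne0$, take the block $\operatorname{diag}(1,-1)$ for the pair $r_1,r_2$.
\end{itemize}
The reflections are the sign changes of the individual coordinates in blocks of the first two kinds, and the interchange of the two coordinates in the last block. The matrix $\Pi$ sends each coordinate to the vertex of $G^F$ that it represents. It remains to prove that $\mathbb E\,\phi_X(x)>0$ for $x>0$.

Let $G^+$ be $G^F$, with an extra edge $r_1r_2$ if $\Delta\ne0$. Each vertex $v$ has degree at most $d_v$ in $G^+$. For a vertex set $V'$ put
\begin{equation*}
\mu(V')=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{v\in V'\text{ not covered by }\mathcal M}(x+\omega_v),
\end{equation*}
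where $\mathcal M$ runs over the matchings of $G^+$ inside $V'$. Expand $\phi_X$ into fixed vertices, edges used twice, and vertex-disjoint cycles. A cycle $C$ contributes the factor $-2\sigma(C)$. A term has mean zero unless the union of its cycles is a union of trails $T_i$. In that case each of its cycles is one of the trails and contributes $+2$. If both $r_1$ and $r_2$ are fixed, averaging over $s$ produces the term $-1$ that belongs to the extra edge. Hence
\begin{equation}\label{eq:expect}
\mathbb E\,\phi_X(x)=\sum_{\mathcal C}2^{|\mathcal C|}\,\mu\big(V(G^+)\setminus V(\mathcal C)\big),
\end{equation}
where $\mathcal C$ runs over the families of trails $T_i$ that are vertex-disjoint cycles, including the empty family.

We show that $\mu(V')>0$ for all $V'$ by the induction of Heilmann and Lieb~\cite{hl}. We claim that
\begin{equation}\label{eq:ratio}
\frac{\mu(V')}{\mu(V'-v)}\ge x+\omega_v-\frac{\deg_{V'}(v)}{\sqrt q}>0
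\end{equation}
whenever $v\in V'$ and $c\notin V'-v$. The left side equals
\begin{equation*}
x+\omega_v-\sum_{vu}\frac{\mu(V'-v-u)}{\mu(V'-v)},
\end{equation*}
the sum being over the edges at $v$ inside $V'$. Each such $u$ differs from $c$ and has degree at most $d_u-1$ in $V'-v$. By induction each summand is at most $1/\sqrt q$. This gives the first inequality in~(\ref{eq:ratio}), and the second follows from $\omega_v\ge d_v/\sqrt q$. Taking $v=c$ when $c\in V'$, we find that every $\mu(V')$ is positive. Therefore~(\ref{eq:expect}) is positive.\qed
\end{pf}

\subsection{Graphs controllable from every vertex}
Call a graph \emph{almost $d$-regular} if two vertices $r_1,r_2$ have degree $d-1$ and all others have degree $d$.

\begin{thm}\label{thm:almost}
For every $d\ge3$ and every power of two $n\ge4d$, there is a simple dyadic almost $d$-regular graph $G$ of order $n$ with $\ac(G)\ge d-2\sqrt{d-1}$. It is controllable by every odd input vector, and it remains so if its edges are given arbitrary odd integer weights.
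\end{thm}
\begin{pf}
Two vertices joined by an odd number of edges form a dyadic graph. For even $d$, start with two vertices joined by $d-1$ edges. For odd $d$, take two vertices $u,v$ joined by $d-2$ edges, give these edges signs with sum $1$, and start with the doubled graph for $R=\{u,u,v\}$. Its nonzero eigenvalues are $2(d-2)$ and $d+1\pm\sqrt2$. In both cases the starting graph is dyadic and almost $d$-regular. It has order at most $4$, edge multiplicities at most $d-1$, and algebraic connectivity at least $d-1$.

Given a dyadic almost $d$-regular graph, apply Lemma~\ref{lem:sign} with $\Delta=e_{r_1}e_{r_1}^T-e_{r_2}e_{r_2}^T$ and empty $F$. For the trails take a maximal family of disjoint pairs of parallel edges. Put $R=\{r_2\}$ if $s=1$ and $R=\{r_1\}$ if $s=-1$. By~(\ref{eq:M}),
\begin{equation}\label{eq:step}
M=dI-(A_\sigma+s\Delta)\succeq(d-\rho)I .
\end{equation}
So the bound $\ac\ge d-\rho$ is preserved. The doubled graph is dyadic by Corollary~\ref{cor:dyadic}. It is almost $d$-regular, and its two vertices of degree $d-1$ are twins.

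The two edges of each chosen pair have opposite signs. The largest multiplicity $m$ therefore drops to at most $\lceil m/2\rceil$, and the graph is simple once $n\ge4d$. The last assertion follows from Corollary~\ref{cor:dyadic}, because odd weights do not change $L$ modulo $2$.\qed
\end{pf}

A regular graph requires a last doubling with two rungs, to which Corollary~\ref{cor:dyadic} does not apply. The free choice in Lemma~\ref{lem:sign} makes up for this.

\begin{thm}\label{thm:regular}
For every $d\ge3$ and every power of two $n\ge16d$, there is a simple $d$-regular graph $G$ of order $n$ with $\ac(G)\ge d-2\sqrt{d-1}$ that is controllable by every odd input vector. In particular, its eigenvalues are distinct, no eigenvector has a zero entry, and it is controllable from every vertex.
\end{thm}
\begin{pf}
Take the graph of order $n/4$ from Theorem~\ref{thm:almost}, and a cycle $C$ in it. Perform the step~(\ref{eq:step}) once more, now with $F$ consisting of one edge of $C$. Both $\sigma$ and $\sigma^F$ are available, so we may assume that $\sigma(C)\ne(-1)^{|C|}$. Call the doubled graph $H$. It is simple, dyadic and almost $d$-regular, and $\ac(H)\ge d-\rho$.

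Consider a walk from the rung vertex to $C$, once around $C$, and back the same way. Its lift, followed by the rung if $\sigma(C)=-1$, is a closed walk of odd length. So $H$ is not bipartite.

From now on $L$ is the Laplacian of $H$. Delete one row and the corresponding column of $L$, invert the result over $\Ftwo$, and pad it with zeros to obtain a symmetric matrix $\Gamma$. For an edge $uv$, the matrix determinant lemma gives
\begin{equation*}
\tau(H-uv)\equiv1+\Gamma_{uu}+\Gamma_{vv}\pmod2 .
\end{equation*}
Since $H$ is not bipartite, some edge $uv$ has $\Gamma_{uu}=\Gamma_{vv}$. For this edge $\tau(H-uv)$ is odd.

Apply Lemma~\ref{lem:sign} to $H$ with $F=\{uv\}$, $\Delta=0$ and no trails, and put $R=\{r_1,r_2\}$. For either of the two signings the doubled graph is simple and $d$-regular, and
\begin{equation*}
M=dI-A_\sigma+e_{r_1}e_{r_1}^T+e_{r_2}e_{r_2}^T\succeq(d-\rho)I .
\end{equation*}
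Interchanging all twins is an automorphism of $H$ that exchanges $r_1$ and $r_2$. Hence~(\ref{eq:mod4}) gives $\phi_M=\phi_L+4w$ with $w\in\mathbb Z[x]$.

The two possible matrices $M$ are $M_0+(e_u\pm e_v)(e_u\pm e_v)^T$, where $M_0$ is congruent modulo $2$ to the Laplacian of $H-uv$. Their determinants differ by
\begin{equation*}
4\adj(M_0)_{uv}\equiv4\tau(H-uv)\equiv4\pmod 8 .
\end{equation*}
We can therefore choose the signing for which $w(0)$ is odd.

A common eigenvalue of $L$ and $M$ would have a minimal polynomial dividing both $\phi_L$ and $w$ in $\mathbb Z[x]$. As $\phi_L$ is a power of $x$ modulo $2$, this polynomial would have an even constant term, which is impossible since $w(0)$ is odd. So the two spectra are disjoint. If $(b_0,b_1)$ is odd, then so are $b_0\pm b_1$. Since $M\equiv L$ modulo $2$, Corollary~\ref{cor:dyadic} and $(*)$ complete the proof.\qed
\end{pf}

For fixed $d$, Nilli's bound~\cite{nilli} gives $\ac(G)\le d-2\sqrt{d-1}+o(1)$ for all simple graphs of maximum degree at most $d$ as $n\to\infty$. The constant in Theorems~\ref{thm:almost} and~\ref{thm:regular} is thus optimal.

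\subsection{Bipartite Ramanujan graphs}
The preceding theorems bound only one end of the spectrum. To bound both ends we use bipartite graphs, and we dispense with rungs. In this subsection all graphs are $d$-regular, $R$ is empty, and $M=dI-A_\sigma$.

Call a graph of order $n$ \emph{admissible} if $\phi_L\equiv x^n$ modulo $4$ and the kernel of $L$ over $\Ftwo$ has dimension two. This kernel is spanned by $\one$ and some $\one_S$. Let $Z$ be the set of edges between $S$ and its complement. Since $L\one_S\equiv0$, every vertex meets an even number of edges of $Z$. A signing is \emph{twisted} if $\sigma(Z)=-1$.

\begin{lem}\label{lem:twist}
Let $G$ be admissible of order $n$. A signing is twisted if and only if $\det M\equiv4$ modulo $8$. For a twisted signing the following hold.
\begin{enumerate}
\item[(i)] The lift is admissible, and its set $Z$ consists of the lifts of the edges of $Z$.
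\item[(ii)] We have $\phi_M=x^n+4w$, where $w\in\mathbb Z[x]$ and $w(0)$ is odd. Every eigenvalue $\lambda$ of $M$ has $\nu(\lambda)=2/n$.
\item[(iii)] Every monic factor of $\phi_M$ in $\mathbb Z[x]$, other than $1$ and $\phi_M$, has degree $n/2$ and a constant term of valuation $1$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $k$ be the number of negative edges in $Z$. The numbers $\one^TN\one$ and $\one_S^TN\one_S$ are even, and $\one^TN\one_S\equiv k$ modulo $2$.

Write the bilinear form of $M$ in a basis of $\mathbb Z^n$ that begins with $\one,\one_S$. The first two rows and columns have even entries. The complementary block has odd determinant, because $M$ has rank $n-2$ modulo $2$. The Schur complement of that block is congruent modulo $4$ to the leading $2\times2$ block, and hence to
\begin{equation*}
\begin{bmatrix}0&2k\\2k&2j\end{bmatrix}
\end{equation*}
for some integer $j$. So $\det M\equiv4k$ modulo $8$.

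Now let $k$ be odd. By~(\ref{eq:mod4}), $\phi_M\equiv x^n$ and $\phi_{\tilde L}\equiv x^{2n}$ modulo $4$. Let $(f,g)$ lie in the kernel of $\tilde L$ over $\Ftwo$. By~(\ref{eq:eig}), $h=f+g$ lies in $\ker L$ and $Nh$ is orthogonal to $\ker L$. The form $N$ is nondegenerate on $\ker L$, so $h=0$ and $f=g\in\ker L$. This proves (i).

The constant term $w(0)=\pm\det M/4$ is odd. The equation $\lambda^n=-4w(\lambda)$ gives first $\nu(\lambda)>0$, then $\nu(w(\lambda))=0$, and so (ii). The constant term of a monic factor of degree $m$ is an integer of valuation $2m/n$, which gives (iii).\qed
\end{pf}

For a vertex $c$, let $K_c\subseteq\Ftwo^n$ be the span of the vectors $L^je_c$, $j\ge0$.

\begin{lem}\label{lem:zeros}
Let $G$ be admissible and let $c$ be a vertex.
\begin{enumerate}
\item[(i)] The number $e_c^TL^ke_c$ is even for $k\ge2$, and also for $k=1$ if $d$ is even. Any two even vectors of $K_c$ are orthogonal.
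\item[(ii)] Let $\sigma$ be twisted, and let $\psi$ be a real eigenvector of $M$ with $\psi(c)=0$. Every integer vector orthogonal to $\psi$ reduces modulo $2$ to a vector of $K_c$.
\item[(iii)] For twisted $\sigma$, a real eigenvector of $M$ has at most two zero entries, and at most one if $d$ is even.
\end{enumerate}
\end{lem}
\begin{pf}
For $j\ge1$ the vector $f=L^je_c$ is even. Modulo $2$ we thus have $f^Tf\equiv0$ and $f^TLf\equiv d\,f^Tf\equiv0$. Also $e_c^TLe_c=d$. The even vectors of $K_c$ are spanned by the $L^je_c$ with $j\ge1$, and (i) follows.

For (ii), let $\Lambda=\{y\in\mathbb Z^n:y^T\psi=0\}$. This lattice is invariant under $M$, contains $e_c$, and has rank less than $n$. By Lemma~\ref{lem:twist}(iii), the determinant of $M$ on $\Lambda$ has valuation $1$. So $M$ acts on $\Lambda/2\Lambda$ with corank one, that is, as a single nilpotent Jordan block. Since $\Lambda\cap2\mathbb Z^n=2\Lambda$, we may regard $\Lambda/2\Lambda$ as a subspace of $\Ftwo^n$, on which $M$ acts as $L$. The odd vector $e_c$ is not in the image of $L$, so it generates the block. Hence $\Lambda/2\Lambda=K_c$.

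If $\psi$ vanished at distinct vertices $c,u,v$, then $e_c+e_u$ and $e_c+e_v$ would be even vectors of $K_c$ that are not orthogonal. For even $d$, part (i) shows that $e_c$ is orthogonal to all even vectors of $K_c$, so already $e_c+e_u\in K_c$ is impossible.\qed
\end{pf}

It remains to prevent $\phi_M$ from being a square. Let $F$ be a set of edges at $c$, and let $y_F\in\Ftwo^n$ be the sum of the vectors $e_u$ over the edges $cu\in F$. We call $(c,F)$ a \emph{useful pair} if $|F\cap Z|$ is even and $y_F\notin K_c$.

\begin{lem}\label{lem:useful}
Let $G$ be admissible and let $\sigma$ be twisted.
\begin{enumerate}
\item[(i)] If $(c,F)$ is useful, then $\sigma^F$ is twisted, and $M$ has simple spectrum for at least one of $\sigma$ and $\sigma^F$.
\item[(ii)] Both lifts of a useful pair are useful in $\mathcal D(G,\sigma,\emptyset)$.
\item[(iii)] A vertex $c$ belongs to a useful pair if it has three distinct neighbors along edges of $Z$, or two distinct neighbors along edges outside $Z$.
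\end{enumerate}
\end{lem}
\begin{pf}
The signing $\sigma^F$ is twisted because $|F\cap Z|$ is even. Let $M$ and $M'$ belong to $\sigma$ and $\sigma^F$, and suppose that both have a repeated eigenvalue. Then each has an eigenvector vanishing at $c$. The two eigenvalues are therefore eigenvalues of the common principal submatrix $M_c$ obtained by deleting $c$.

Their minimal polynomials have degree $n/2$ by Lemma~\ref{lem:twist}(iii), and $M_c$ has order $n-1$. So these polynomials coincide and divide $\phi_{M_c}$ exactly once. Any of their roots $\lambda$ is a repeated eigenvalue of both $M$ and $M'$, and a simple eigenvalue of $M_c$. Hence one vector $\psi\ne0$ with $\psi(c)=0$ satisfies $M\psi=M'\psi=\lambda\psi$. Row $c$ of $(M-M')\psi=0$ reads
\begin{equation*}
\sum_{cu\in F}\sigma(cu)\psi(u)=0 .
\end{equation*}
Lemma~\ref{lem:zeros}(ii) now gives $y_F\in K_c$, a contradiction.

For (ii), the map $(f,g)\mapsto f+g$ intertwines $\tilde L$ and $L$. It sends the space $K_c$ and the vector $y_F$ of a lifted pair to those of the original pair.

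For (iii) we use Lemma~\ref{lem:zeros}(i). If $u,v,v'$ are distinct neighbors along $Z$, then $e_u+e_v$ and $e_u+e_{v'}$ do not both lie in $K_c$, so a set of two edges is useful. If $u,v$ are distinct neighbors outside $Z$, then $e_c+e_u$ and $e_c+e_v$ do not both lie in $K_c$, so a single edge is useful.\qed
\end{pf}

The first few lifts are given explicitly.

\begin{lem}\label{lem:seed}
Let $n_0=8$ for even $d$, $n_0=16$ for odd $d\ge5$, and $n_0=32$ for $d=3$. There are admissible bipartite Ramanujan graphs $G_4,G_8,\dots,G_{n_0}$, indexed by their orders, each obtained from the preceding one by a twisted lift, with the following properties.
\begin{enumerate}
\item[(i)] The Laplacian eigenvalues of $G_4$ are even integers.
\item[(ii)] For even $d$, the set $Z$ contains all edges. For odd $d$, every vertex meets $\beta$ edges of $Z$, where $\beta$ is the even one of $(d\pm1)/2$.
\item[(iii)] The graph $G_{n_0}$ is controllable from every vertex and has a useful pair.
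\end{enumerate}
\end{lem}
\begin{pf}
Write $d=\alpha+\beta$ with $\alpha$ odd. For odd $d$ take $\beta$ as in (ii). For even $d$ take $\beta-\alpha=2$ if $4\mid d$, and $\beta-\alpha=4$ otherwise. Let $G_4$ have biadjacency matrix $P_4=\left[\begin{smallmatrix}\beta&\alpha\\\alpha&\beta\end{smallmatrix}\right]$. Its Laplacian eigenvalues $0,2\alpha,2\beta,2d$ are distinct, and it has a basis of eigenvectors with entries $\pm1$. It is Ramanujan because $|\alpha-\beta|\le\rho$, and $\phi_L\equiv x^4$ modulo $4$. For even $d$, the kernel over $\Ftwo$ is spanned by the two color classes. For odd $d$, it is spanned by the two pairs joined by $\alpha$ edges. So $G_4$ is admissible, and (i) and (ii) hold.

Let $P$ be a biadjacency matrix. Any integer matrix $B\equiv P$ modulo $2$ with $|B|\le P$ entrywise is the signed biadjacency matrix of a signing, and the lift has biadjacency matrix
\begin{equation}\label{eq:biadj}
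\frac12\begin{bmatrix}P+B&P-B\\P-B&P+B\end{bmatrix}.
\end{equation}
At each step we exhibit a symmetric $B$ with nonzero trace and norm at most $\rho$ whose signing is twisted. This suffices, for the following reason. The matrix $A_\sigma$ is similar to $B\oplus(-B)$, so $\phi_B$ is irreducible by Lemma~\ref{lem:twist}(iii). It differs from $\phi_{-B}$ because the trace is nonzero. Hence $M$ has simple spectrum, with eigenvectors $(y,\pm y)$ for the eigenvectors $y$ of $B$. By irreducibility every $(B,e_i)$ is controllable, so $y$ has no zero entry. The spectra of different steps are disjoint by (i) and Lemma~\ref{lem:twist}(ii). By $(*)$, controllability from every vertex is preserved. Note also that $\det M=\phi_B(d)\phi_B(-d)$, so the signing is twisted if $\phi_B(\pm d)\equiv2$ modulo $4$.

\emph{Even $d$.} Take $B=\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$. Then $\phi_B=x^2-4x+2$ and $\|B\|=2+\sqrt2<2\sqrt3$. Since $\beta\ge3$, the second row of~(\ref{eq:biadj}) has at least three positive entries. So $G_8$ has a useful pair by Lemma~\ref{lem:useful}(iii).

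\emph{Odd $d$.} First take $B=\left[\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right]$, with $\phi_B=x^2-2x-1$ and norm $1+\sqrt2$. With $t=\beta/2$ and $\alpha_\pm=(\alpha\pm1)/2$ we get
\begin{equation*}
P_8=\begin{bmatrix}t+1&\alpha_+&t-1&\alpha_-\\ \alpha_+&t&\alpha_-&t\\ t-1&\alpha_-&t+1&\alpha_+\\ \alpha_-&t&\alpha_+&t\end{bmatrix}.
\end{equation*}
For $d\ge5$ we have $\alpha_-\ge1$, so $G_8$ has a useful pair by Lemma~\ref{lem:useful}(iii).

Write $\tri(x_1,x_2,x_3,x_4)$ for the tridiagonal matrix with the given diagonal and with ones next to the diagonal. Exactly one of $\alpha_\pm$ is odd. For either parity of $t$, a simultaneous permutation of rows and columns therefore makes $P_8\equiv\tri(0,1,1,0)$ modulo $2$, with first and last diagonal entries at least $2$. So we may next take
\begin{equation*}
B=\tri(2,1,-1,2),\qquad \phi_B=x^4-4x^3+12x-7 .
\end{equation*}
The leading principal minors of $2\sqrt2\,I-B$ are $2\sqrt2-2$, $9-6\sqrt2$, $10\sqrt2-13$ and $57-40\sqrt2$. Those of $B+2I$ are $4,11,7,17$. All are positive, so $\|B\|<2\sqrt2$. This gives $G_{16}$, and settles $d\ge5$ by Lemma~\ref{lem:useful}(ii).

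\emph{The case $d=3$.} Here $P_8=\tri(2,1,1,2)$. After reordering, $P_{16}$ is as follows, and we choose $B$ as shown:
\begin{equation*}
P_{16}=\begin{bmatrix}\tri(1,0,0,1)&I\\I&2I\end{bmatrix},\qquad
B=\begin{bmatrix}\tri(1,0,0,1)&I\\I&\operatorname{diag}(0,0,0,2)\end{bmatrix}.
\end{equation*}
The set $Z$ consists of the edges in the two diagonal blocks. It contains three negative edges, so the signing is twisted. The matrix $B$ is nonnegative, and the vector $z=(15,15,21,36,6,6,8,44)^T$ satisfies
\begin{equation*}
Bz=(36,42,59,101,15,15,21,124)^T\le2.82\,z .
\end{equation*}
Thus $\|B\|<2\sqrt2$, and~(\ref{eq:biadj}) defines $P_{32}$.

Let $c$ be the vertex of row $1$ and $u$ the vertex of column $5$ of $P_{32}$. They are joined by a single edge outside $Z$. There are six walks of length three from $c$ to $u$, with intermediate indices $(1,1)$, $(2,1)$, $(5,1)$, $(1,5)$, $(5,5)$ and $(5,13)$. Since $L^3\equiv I+A+A^2+A^3$ modulo $2$, the number $e_u^TL^3e_c$ is odd. By Lemma~\ref{lem:zeros}(i), $e_u\notin K_c$. So $(c,\{cu\})$ is useful.\qed
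\end{pf}

\begin{thm}\label{thm:bip}
For every $d\ge3$ there is an infinite sequence $G_4,G_8,G_{16},\dots$ of $d$-regular bipartite Ramanujan graphs, each a $2$-lift of the preceding one, such that $G_n$ has order $n$, has $n$ distinct eigenvalues, and is controllable from each of more than $n/2$ vertices. The graph $G_n$ is simple for $n\ge128d^2$.
\end{thm}
\begin{pf}
We continue the sequence of Lemma~\ref{lem:seed} by twisted lifts. Suppose that $G_n$ has been constructed, where $n\ge n_0$. It has a useful pair $(c,F)$ by Lemma~\ref{lem:useful}(ii). Fix a vertex $z\ne c$.

\emph{Choice of the signing.} In $G_n^F$ every vertex still meets an even number of edges of $Z$. Take a maximal family of disjoint pairs of parallel edges of $G_n^F$. Each pair lies inside $Z$ or outside $Z$. Decompose the remaining edges of $Z$ into cycles. We arrange as follows that the number of trails inside $Z$ is odd.

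If $d\in\{3,5\}$, then $Z$ is $2$-regular. We take $F$ to be a single edge outside $Z$, as in Lemma~\ref{lem:seed}, so the trails inside $Z$ are its components. In the preceding lift, each negative cycle of $Z$ lifted to one cycle and each positive cycle to two. That lift was twisted, so the number of components is odd.

For all other $d$, the vertex $z$ meets at least four edges of $Z$. If the number of cycles inside $Z$ is even, we concatenate two of them at $z$ into one closed trail.

Lemma~\ref{lem:sign}, with $\Delta=0$, now gives twisted signings $\sigma$ and $\sigma^F$ whose largest eigenvalues are at most $\rho$. Their spectra are symmetric because $G_n$ is bipartite, so both lifts are Ramanujan. By Lemma~\ref{lem:useful}(i), $M$ has simple spectrum for one of them. Let $G_{2n}$ be that lift. The new eigenvalues have valuation $2/n$ and the old ones have valuation at least $4/n$. Hence all eigenvalues of $G_{2n}$ are distinct.

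\emph{Controlling vertices.} The polynomial $\phi_M$ has at most two irreducible factors. The eigenvectors of conjugate simple eigenvalues can be chosen conjugate, so they have the same zero entries. By Lemma~\ref{lem:zeros}(iii), at most $\kappa$ vertices are zeros of some eigenvector of $M$, where $\kappa=2$ for even $d$ and $\kappa=4$ for odd $d$. Let $\gamma_n$ be the number of vertices from which $G_n$ is controllable. By $(*)$,
\begin{equation*}
\gamma_{2n}\ge2(\gamma_n-\kappa).
\end{equation*}
Since $\gamma_{n_0}=n_0\ge n_0/2+2\kappa$, induction gives $\gamma_n\ge n/2+2\kappa$ for $n\ge n_0$. For smaller $n$ the proof of Lemma~\ref{lem:seed} gives $\gamma_n=n$.

\emph{Removal of parallel edges.} A class of $m$ parallel edges that meets neither $c$ nor $z$ lifts to classes of size at most $\lceil m/2\rceil$. For $d=3$ no concatenation occurs and the edge in $F$ has no parallel edge, so $G_{64}$ is simple.

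Let $d\ge4$. In $G_{n_0}$ choose $c$, $z$ and a third vertex $v$ in the same color class, and replace them by lifts at each step. After $\lceil\log_2d\rceil$ steps, $v$ meets no parallel edges. After one more step, take its two lifts as the new $c$ and $z$, and follow their lifts from then on. The new $c$ has $d$ distinct neighbors. By Lemma~\ref{lem:useful}(iii) it belongs to a useful pair, in which $F$ is a single edge outside $Z$ if $d$ is odd. No parallel class meets $c$ or $z$ any more, so the graph is simple after another $\lceil\log_2d\rceil$ steps. Its order is then less than $16\cdot2d\cdot2\cdot2d=128d^2$, and all further lifts are simple.\qed
\end{pf}

\begin{exmp}
For $d=4$ the graph $G_8$ has Laplacian eigenvalues $0$, $2$, $6$, $8$, $2\pm\sqrt2$ and $6\pm\sqrt2$. The last four have valuation $1/2$. The next lift adds eight eigenvalues of valuation $1/4$, the one after it adds sixteen of valuation $1/8$, and so on. For $n\ge8$, at least $n/2+4$ vertices of $G_n$ can serve as the only leader.
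\end{exmp}

A Ramanujan graph has diameter at most $2\log_{d-1}n+O(1)$~\cite{lps}, while every graph of maximum degree $d$ has diameter at least $\log_{d-1}n-O(1)$. So the graphs $G_n$ also come within a factor $2+o(1)$ of the least possible diameter in the design problem of~\cite{hsu17,hsu18}.

The valuations give information about the uncontrolled quantum dynamics as well. A graph has \emph{pretty good state transfer} from $u$ to $v\ne u$ if $\sup_t|(e^{\mathrm itL})_{uv}|=1$. This is known for paths~\cite{banchi} and cycles~\cite{pal} whose order is a power of two.

\begin{cor}
For every power of two $n\ge4$, the graph $G_{2n}$ of Theorem~\ref{thm:bip} has pretty good state transfer from every vertex to its twin, along a common sequence of times.
\end{cor}
\begin{pf}
It suffices to find times along which $e^{\mathrm it\lambda}$ tends to $1$ for the old eigenvalues and to $-1$ for the new ones. By Kronecker's theorem, such times exist if in every integer relation $\sum\ell_\lambda\lambda=0$ the coefficients of the new eigenvalues have an even sum.

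Divide the relation by a new eigenvalue $\lambda_0$ and pass to the residue field of $\nu$. For old $\lambda$ the ratio $\lambda/\lambda_0$ reduces to $0$. For new $\lambda$, Lemma~\ref{lem:twist}(ii) shows that $(\lambda/\lambda_0)^n=w(\lambda)/w(\lambda_0)$ reduces to $1$. The residue field has characteristic two and $n$ is a power of two, so $\lambda/\lambda_0$ reduces to $1$. The sum in question is therefore even.\qed
\end{pf}

\section{Conclusions and Future Works}
We have shown that one input can control an unweighted network whose algebraic connectivity is asymptotically optimal for its degree. This holds for every $d\ge3$ when the order is a sufficiently large power of two. In one family every vertex can serve as the leader. In a second family, consisting of bipartite Ramanujan graphs, more than half of the vertices can. Both are obtained by interconnecting two copies of a graph at a time, and the proofs rest on the fact that the wiring is almost invisible modulo $2$.

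Several questions remain. The method uses the prime $2$ throughout, and we do not know how to reach all orders. We also do not know whether every vertex can be made a leader in Theorem~\ref{thm:bip}. Lemma~\ref{lem:sign} is an existence statement, and we claim no polynomial-time algorithm at the exact Ramanujan bound, although Corollary~\ref{cor:dyadic} can be combined with any signing algorithm. Finally, our results concern exact controllability and give no useful bound on the control energy. Such a bound would require real, rather than $2$-adic, estimates for the eigenvalue gaps and the eigenvector entries.

\end{document}
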